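# Cluster Identification by Sweeping with a Single Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sample is drawn from a density supported on finitely many separated clusters. Maier, Hein and von Luxburg gave a value of $k$, linear in the sample size, for which a given cluster is a component of the mutual $k$-nearest-neighbor graph, up to an explicit exponentially small probability. We give a short proof that uses no covering or packing. One ball is moved through the cluster, and the sample points are ordered by the time at which it reaches them. Identification then follows from a union bound over single points. We also correct an error in the original argument and show how it restricts the constant $\gamma$ in the theorem.

## 1 Introduction

A neighborhood graph is useful for clustering when its components reflect the components of the underlying distribution. A cluster is *identified* if its sample points form exactly one connected component of the graph. Too few neighbors break the cluster into pieces, and too many join it to other clusters. The main result of Maier et al. (2007), their Theorem 12, balances these effects and bounds the probability of identification for a finite sample. We prove this theorem with the same $k$ and the same bound, together with its versions for the symmetric graph and for all clusters at once.

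One point of the statement needs care. It involves a constant $\gamma\in(0,1)$ that is only asserted to exist. We prove it for an explicit range of small $\gamma$, with a smallness condition that does not depend on the sample size. The original proof appears to allow every fixed $\gamma\in(0,1)$ for large samples, but it contains an error, and Section 4 shows that this stronger claim is false. For the whole original range of $\gamma$ we prove two correct replacements. One corrects a constant in the formulas, and the other keeps the published probability bound and halves $k$.

The original proof follows Brito et al. (1997). It covers the inner part of a cluster by balls, counts them by a packing argument, links points in neighboring balls, attaches the boundary strip, and balances two tail bounds over the covering radius. The shortest earlier proof we know, in Maier et al. (2009), keeps the covering and the optimization and accepts worse constants. Chaudhuri et al. (2014) treat the more general problem of cluster trees, using uniform convergence over all balls.

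We use instead the fact that an ordered graph is connected if every vertex after the first has an earlier neighbor. On convex sets, with points ordered by distance to a target, this idea appears in greedy routing (Wan et al., 2006) and in the Morse-theoretic argument of Kahle (2011, Section 5). Our contribution is an order that works for nonconvex clusters and loses nothing at the boundary.

Throughout, $X_1,\dots,X_n$ are i.i.d. points in $\mathbb R^d$, $N=n-1$, and $1\le k\le N$. Two sample points are adjacent

- in the *mutual graph* $G_{\rm mut}(n,k)$ if each is among the $k$ nearest neighbors of the other,
- in the *symmetric graph* $G_{\rm sym}(n,k)$ if at least one is among the $k$ nearest neighbors of the other.

We write $B(x,r)$ for a closed ball and $\eta_d$ for the volume of the unit ball.

## 2 Within- and between-cluster connectivity

We work in the model of Maier et al. (2007). The sampling distribution $\mu$ is a mixture of densities supported on $m\ge2$ disjoint compact connected sets, the clusters. Fix a cluster $C$. Let $\beta$ be its weight and $u$ its distance to the other clusters. On $C$, the density of $\mu$ lies between $\beta p_{\min}>0$ and $\beta p_{\max}$.

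The geometric assumptions are those of their Proposition 1, read as its proof uses them. The boundary of $C$ is smooth with curvature radius $\kappa>0$, in the sense that a ball of radius $\kappa$ inside $C$ can touch any boundary point. The number $\varepsilon_{\max}\le\kappa$ is the radius up to which the inner parts
$$U_r=\{x\in C: d(x,\partial C)>r\}$$
stay connected. For $0<r<\varepsilon_{\max}$, moving along the inward normal shows that every point of the interior $C^\circ$ has distance less than $r$ from $U_r$. We ignore the null events that a sample point lies on a cluster boundary or that two distances coincide.

The constants are also theirs, with $\rho$ denoting their $p_2^{(i)}$:
$$\rho=\beta p_{\min}\inf_{x\in C}\operatorname{vol}(B(x,u)\cap C),\qquad \frac1D=1+4^d(e^2-1)\frac{p_{\max}}{p_{\min}},$$
$$k'=\frac ND\,\beta p_{\min}\eta_d\min\{\varepsilon_{\max},u/4\}^d .$$
Note that $D<1/26$ and $0<\rho\le\beta p_{\min}\operatorname{vol}(C)\le\beta$.

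All estimates in this section concern one sample point at a time. Given $X_j=x$, the number $S$ of other sample points in a set $A=A(x)$ is binomial with parameters $N$ and $\mu(A)$. Hence
$$\mathrm E\,e^{sS}\le\exp\big((e^s-1)N\mu(A)\big)\qquad(s\in\mathbb R).\tag{1}$$
If a property of $X_j$ has conditional probability at most $q$ for every $x\in C^\circ$, then by the union bound some sample point in $C$ has it with probability at most $n\beta q$.

### 2.1 Within-cluster connectivity

Move a ball continuously through $C$. When it first touches a new point, its interior has already been visited. So the new point has a whole ball of earlier territory next to it, however the cluster bends. The following proposition finds two such balls.

**Proposition 1 (Sweeping order).** *Let $0<r<\varepsilon_{\max}$. There is a Borel function $t:C^\circ\to[0,\infty)$ such that every $x\in C^\circ$ satisfies at least one of the following:*

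*(i) the set $W(x)=\{y\in C^\circ\cap B(x,4r): t(y)<t(x)\}$ has volume at least $2\eta_dr^d$;*

*(ii) the ball $B(x,4r)$ contains every $y\in C^\circ$ with $t(y)\le t(x)$.*

*Proof.* Since $U_r$ is open and connected, there is a continuous path $c:[0,\infty)\to U_r$ through all its rational points. Every $x\in C^\circ$ then lies in some ball $B(c(s),r)$. Let $t(x)$ be the first such time $s$. The sublevel sets of $t$ are closed in $C^\circ$, so $t$ is Borel.

Suppose that (ii) fails because of a point $y$. Then $\|c(t(y))-c(t(x))\|>2r$, so there is a time $s<t(x)$ with $\|c(s)-c(t(x))\|=2r$. The open balls of radius $r$ around $c(s)$ and $c(t(x))$ are disjoint and lie in $C^\circ\cap B(x,4r)$. Each point of the first is reached by time $s$. By continuity of $c$, each point of the second is reached before time $t(x)$. Thus both balls lie in $W(x)$. □

We call $C$ *disconnected* if its sample points induce a subgraph with more than one component.

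**Proposition 2 (Connectedness of a cluster).** *If $0<K\le k'$ and $k\ge 2K/5$, then*
$$\mathrm P\big(C\text{ disconnected in }G_{\rm mut}(n,k)\big)\le 2n\beta\,e^{-2DK}.$$

*Proof.* By continuity of the bound we may assume $K<k'$. Define $r$ by $N\beta p_{\min}\eta_dr^d=DK$, so that $r<\varepsilon_{\max}$ and $4r<u$. Call a sample point $x\in C$ *stranded* if it satisfies (i) and $W(x)$ contains no sample point. Call it *crowded* if $B(x,4r)$ contains at least $k$ other sample points.

List the sample points of $C$ by increasing $t$, breaking ties arbitrarily. If none is stranded, then by Proposition 1 each point after the first has an earlier point within distance $4r$. If none is crowded, all these pairs are edges of the mutual graph, and they connect the list.

A point at $x$ is stranded with probability at most $(1-2DK/N)^N\le e^{-2DK}$. Moreover,
$$N\mu(B(x,4r))\le 4^d\,\frac{p_{\max}}{p_{\min}}\,DK\le\frac K{e^2-1}.$$
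By Markov's inequality and (1) with $s=1$, the point is crowded with probability at most $e^{K/(e+1)-2K/5}\le e^{-K/13}\le e^{-2DK}$. The union bound completes the proof. □

Maier et al. (2007, Section 3) suggest, as a heuristic, estimating disconnection by counting isolated points. The argument above makes such a count rigorous by looking at points that are isolated from their predecessors.

### 2.2 Between-cluster connectivity

For edges leaving the cluster we keep the argument of Maier et al. (2007, Propositions 5 and 6), with (1) as the tail bound. Put
$$\Phi=\inf_{s>0}\exp\big(s(k-1)-(1-e^{-s})N\rho\big).$$

**Proposition 3 (Isolation of a cluster).** *The probability that $C$ contains no sample point, or that an edge of $G_{\rm mut}(n,k)$ leaves $C$, is at most $(n\beta+1)\Phi$.*

*Proof.* If a sample point $x\in C$ has one of its $k$ nearest neighbors outside $C$, then $B(x,u)$ contains at most $k-1$ other sample points. As $\mu(B(x,u))\ge\rho$, Markov's inequality and (1) with $-s$ bound the probability of this by $\Phi$. The union bound gives $n\beta\Phi$. The cluster is empty with probability $(1-\beta)^n\le e^{-N\rho}\le\Phi$. □

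## 3 Identification of clusters

It remains to insert the choice of $k$. Let $M=2^d\operatorname{vol}(C)p_{\min}\beta n$. We assume that $\gamma\in(0,1)$ and the real number $K$ satisfy
$$1\le\log\big((1-\gamma)M\big)\le(1-\gamma)DK,\qquad K\le k',\qquad K<N\rho+1.\tag{2}$$
The first inequality is the condition by which Maier et al. (2007) choose $\gamma$ in the proof of their Proposition 10. The others are the conditions on $k$ in their Theorem 12. Define
$$L=\log\frac{n\beta}2,\qquad K_\sigma=1+\frac{N\rho(1-\sigma)-L}{1+\gamma D}.\tag{3}$$
Their choice of $k$ is $K_\sigma$ with $\sigma=\rho e^{-\rho}$. They call it tradeoff-optimal because it is obtained by equating two upper bounds, so what has to be proved is the probability bound at this value.

**Theorem 4 (Identification of one cluster in the mutual graph).** *Assume (2). Then*
$$\mathrm P\big(C\text{ identified in }G_{\rm mut}(n,k)\big)\ge1-4e^{-\gamma D(K-1)}\tag{4}$$
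*in each of the following cases:*

*(a) $K=K_\sigma$ with $\sigma=\rho e^{-\rho}$, $k=\lfloor K\rfloor$, and $\gamma$ is small enough that*
$$2\gamma D\log\frac e{\gamma D\rho}\le\sigma^2;\tag{5}$$

*(b) $K=K_{1/e}$ and $k=\lfloor K\rfloor$;*

*(c) $K$ is any number satisfying (2), and $k=\lfloor K/2\rfloor$.*

Part (a) gives Theorem 12 of Maier et al. (2007). Indeed, the right side of (4) is then their bound
$$1-4\exp\Big(-(n-1)\frac{\gamma D}{1+\gamma D}\Big[\rho(1-\rho e^{-\rho})-\frac{\log(n\beta/2)}{n-1}\Big]\Big).$$
Their assumption on $n$ is $M\ge e$. If $M>e$, every sufficiently small $\gamma$ satisfies (5) and the first inequality of (2). If $M=e$, then $K-1<N\rho\le e/2$ and their bound is trivial. Parts (b) and (c) need no restriction on $\gamma$ beyond theirs.

*Proof.* Write $\tau=1-\gamma$ and $\delta=\gamma D$. By (2), $\tau DK\ge1$, so $K>26$ and $n\beta>N\rho>25$. Also $K<N\rho+1\le M$. Using $p_{\max}\operatorname{vol}(C)\ge1$, we get
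$$2n\beta\le\frac MD\le\tau KM\le\tau M^2\le\frac{e^{2\tau DK}}\tau\le e^{(2-\gamma)DK},\tag{6}$$
where the last step uses $1/\tau=1+\gamma/\tau\le e^{\gamma DK}$. In every case $2K/5\le k\le N$. By Propositions 2 and 3,
$$\mathrm P(C\text{ not identified})\le e^{-\delta K}+(n\beta+1)\Phi\le e^{-\delta K}+3e^L\Phi.$$
It therefore suffices to show that
$$\log\Phi\le-L-\delta(K-1).\tag{7}$$

(a) We may assume $\delta(K-1)\ge1$, since otherwise (4) is trivial. Then $N\ge1/(\delta\rho)>e$. As $L\le\log N$ and $(\log z)/z$ decreases for $z\ge e$, condition (5) gives
$$L+\delta(K-1)\le N\delta\rho\log\frac1{\delta\rho}+N\delta\rho\le\frac{\sigma^2N\rho}2.$$
Since $L\ge0$, we have $k-1\le(1-\sigma)N\rho$. Taking $s=\sigma$ in $\Phi$ and using $1-e^{-\sigma}\ge\sigma-\sigma^2/2$ yields $\log\Phi\le-\sigma^2N\rho/2$, and (7) follows.

(b) Take $s=1$. Then $\log\Phi\le K-1-(1-1/e)N\rho$, which by (3) equals the right side of (7).

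(c) Take $s=1$. Then $\log\Phi\le-(1/2-1/e)(K-1)\le-2DK$, and (7) follows from (6). □

The same estimates give Theorem 13 and Corollary 14 of Maier et al. (2007). Let $\rho_*$ and $D_*$ be the smallest values of $\rho$ and $D$ among the clusters.

**Corollary 5 (The symmetric graph, and all clusters).** *Parts (a) and (b) of Theorem 4 remain true in the following two forms.*

1. *They hold for the identification of $C$ in $G_{\rm sym}(n,k)$, with $\rho$ replaced by $\rho_*$ and $L=\log(n/2)$.*
2. *If every cluster satisfies (2), they hold for the identification of all clusters in $G_{\rm mut}(n,k)$. Here (3)–(5) are taken with $\rho_*$, $D_*$ and $L=\log(n/(2m))$, and the factor $4$ becomes $4m$.*

*Proof.* Let $\Phi_*$ be $\Phi$ with $\rho_*$ in place of $\rho$. By the proof of Proposition 3, all sample points have their $k$ nearest neighbors in their own cluster, except with probability $n\Phi_*$. A given cluster is empty with probability at most $\Phi_*$. Since $G_{\rm sym}$ contains $G_{\rm mut}$, Proposition 2 and (6) bound the two failure probabilities by
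$$e^{-\gamma DK}+(n+1)\Phi_*\qquad\text{and}\qquad me^{-\gamma D_*K}+(n+m)\Phi_*.$$
As $n/m\ge n\rho_*>25$, the coefficients of $\Phi_*$ are at most $3e^L$ and $3me^L$ respectively, and $0\le L\le\log N$ in both cases. The proofs of (7) in (a) and (b) now apply unchanged. □

## 4 An example with three balls

This section is not needed for the proofs above. It shows that a restriction such as (5) is necessary.

The proof of Proposition 11 in Maier et al. (2007) takes the minimum of $x\log(x/w)$ to be $-w^2e^{-w}$. The minimum is in fact $-w/e$. Correcting it replaces $\rho e^{-\rho}$ by $1/e$, which leads to Theorem 4(b). With the published value of $k$, the bound fails unless $\gamma$ is suitably small.

**Proposition 6 (Necessity of a restriction on $\gamma$).** *Take three balls of diameter $1$ centered at $0$, $2e_1$ and $10e_1$, with uniform densities and weights $\beta$, $\beta$ and $1-2\beta$, where $\beta\le1/100$. Let $C$ be the first ball, so that $u=1$ and $\rho=\beta$. Fix $\gamma\in(0,1)$ with $\gamma D\ge6\rho^2$, and let $K=K_\sigma$ with $\sigma=\rho e^{-\rho}$ and $k=\lfloor K\rfloor$. Then for all large $n$, (2) holds and (4) fails.*

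*Proof.* With $\delta=\gamma D$ we have $K/n\to\alpha=\beta(1-\sigma)/(1+\delta)$, where $0<\beta-\alpha\le\beta(\beta+\delta)$. Since $k'=2^{-d}N\beta/D>N\beta$, conditions (2) hold for large $n$.

Suppose that the first two balls receive exactly $k$ points each. The closest pair with one point in each ball is then an edge of the mutual graph, so $C$ is not identified. By Stirling's formula this event has probability $e^{-nI+o(n)}$, where
$$I=2\alpha\log\frac\alpha\beta+(1-2\alpha)\log\frac{1-2\alpha}{1-2\beta}.$$
Using $\log z\le z-1$, and then $\beta^2\le\delta/6$ and $\delta<1/26$, we find
$$I\le\frac{2(\beta-\alpha)^2}{\beta(1-2\beta)}\le\frac{4\beta(\beta^2+\delta^2)}{0.98}<0.84\,\beta\delta.$$
The failure probability allowed by (4) is $e^{-n\alpha\delta+o(n)}$. Since $\alpha>0.95\,\beta$, this is smaller for large $n$. □

Rounding plays no role here: the same proof applies along values $\gamma_n\to\gamma$ that make $K$ an integer. By choosing $\beta$ small, one obtains a counterexample for every dimension and every prescribed $\gamma\in(0,1)$.

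## 5 Conclusions and further work

Once the sample is ordered by a moving ball, a nonempty cluster can fail to be identified only through a single point. That point has no predecessor nearby, too many points within distance $4r$, or too few within distance $u$. Each of these is a binomial event. The last two already occur in Maier et al. (2007). The first replaces their covering, packing bound, chain of neighboring balls and separate treatment of the points in the boundary strip. It also improves the connectivity exponent from $\gamma Dk$ to $2Dk$, at the cost of a factor $n\beta$ that (6) absorbs.

For small $\rho$, condition (5) allows $\gamma D$ up to order $\rho^2/\log(1/\rho)$, while Proposition 6 excludes $\gamma D\ge6\rho^2$. We have not determined whether the logarithm is needed. It would also be interesting to extend the sweeping argument to the noisy clusters of Maier et al. (2009).

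## Bibliography

M. Brito, E. Chavez, A. Quiroz, and J. Yukich. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Stat. Probabil. Lett.*, 35:33–42, 1997.

K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inf. Th.*, 60(12):7900–7912, 2014. arXiv:1406.1546.

M. Kahle. Random geometric complexes. *Discrete Comput. Geom.*, 45:553–573, 2011. arXiv:0910.1649.

M. Maier, M. Hein, and U. von Luxburg. Cluster identification in nearest-neighbor graphs. In *Algorithmic Learning Theory*, LNAI 4754, pages 196–210, 2007.

M. Maier, M. Hein, and U. von Luxburg. Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theor. Comput. Sci.*, 410(19):1749–1764, 2009. arXiv:0912.3408.

P.-J. Wan, C.-W. Yi, F. Yao, and X. Jia. Asymptotic critical transmission radius for greedy forward routing in wireless ad hoc networks. In *Proceedings of MobiHoc*, pages 25–36, 2006.
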